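# How Many Observations Does Clustering by Higher Moments Need? Limits of Moment Deviation Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when a fixed number of categories in $\mathbb R^p$ can be recovered from differences in their moments up to a fixed order $\kappa\ge2$. The categories have proportions bounded below and unknown laws satisfying a Poincaré inequality. Any two differ by at least $\delta$ in Frobenius norm in some cumulant of order at most $\kappa$, where $\delta^2\le c_0p$. We prove that consistent clustering from $n$ observations is possible if and only if $\delta\to\infty$ and $n\delta^4/p^\kappa\to\infty$. For $\kappa=2$ and log-Sobolev laws, we determine the error exponent up to constants. For two such categories with equal lower moments and at least polylogarithmic separation, estimating the central $\kappa$-th moment deviation subspace requires $\delta^2$ times as many observations as clustering. For every $\kappa\ge3$, we construct recoverable categories that become indistinguishable after projection onto the exact subspace.

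**Key words and phrases:** Clustering; Cumulant tensor; Minimax lower bound; Moment deviation subspace; Poincaré inequality.

## 1. Introduction

This work concerns high-dimensional clusters that need not differ in their means. For clusters that do, much is known. Giraud and Verzelen [2018] obtained exponential error bounds for relaxed K-means; Ndaoud [2022] found the sharp threshold for two spherical Gaussians; and Kothari et al. [2018] and Liu and Li [2022] treated laws with a Poincaré inequality. For differences in covariance, Couillet and Benaych-Georges [2016] analyzed kernel spectral clustering of Gaussians, and Bakshi et al. [2020] and Anderson et al. [2024] gave sum-of-squares algorithms. For higher orders, Chen and Sanz-Alonso [2026] and Tang et al. [2026] studied the moment and cumulant tensors of one population, and Luo et al. [2026] studied moment changes in ordered data.

Zhu et al. [2025] proposed a general way to cluster by moments. They lift each observation to the vector of its monomials of degree at most $\kappa$, which has dimension of order $p^\kappa$. They then project onto the span of the differences between category means, called the central $\kappa$-th moment deviation subspace. For mean changes in ordered data, they give the estimation rate $\sqrt{p/n}$. For clusters, they give an iterative algorithm and state that the projection preserves the clustering, but give no error bound. Yu et al. [2026] developed a kernel version.

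We ask how far this approach can be improved. Clusters separated by $\delta$ can be recovered once $\delta\gg1$ and $n\gg p^\kappa/\delta^4$, and no method does better in the worst case. The sample size can therefore fall below the lifted dimension by a factor of nearly $p^2$. The subspace itself needs $n\gg p^\kappa/\delta^2$. For $\kappa\ge3$, projection onto it can also remove essentially all information about the labels. To our knowledge, matching bounds were not previously known for nonparametric categories separated by moments beyond the first.

Several ingredients are borrowed. Revealing all labels but one under a Gaussian prior follows Ndaoud [2022]. The polynomial moment bounds follow Adamczak and Wolff [2015], the adjusted polynomials appear in Liu and Li [2022], and the cumulant formula is due to Good [1975]. Our selection rule combines enumeration of labelings, as in Ashtiani et al. [2020], with stability under perturbation, as in Wei et al. [2021] and Cohen et al. [2019]. The use of Grothendieck's inequality follows Guédon and Vershynin [2016].

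The results have two limitations. For $\kappa\ge3$, the error exponents match only in part of the range. Our general algorithm takes exponential time; polynomial time is achieved for two categories with equal lower moments.

Section 2 gives the model and the lower bounds. Section 3 gives the algorithms, and Section 4 lists open questions. All proofs are in the Supplementary material below.

## 2. Limits of clustering by moments

Throughout, $\kappa\ge2$, $d\ge2$ and $0<\omega\le1/d$ are fixed and known. Positive constants $c,C$ depend only on them and may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

### 2.1 The model and the lower bound

Let $(X_i,z_i)$, $1\le i\le n$, be independent and identically distributed. The label $z_i\in\{1,\dots,d\}$ is unobserved, $P(z_i=k)\ge\omega$, and $X_i$ has law $P_k$ on $\mathbb R^p$ given $z_i=k$.

Some condition must prevent a category from being itself a union of clusters. We use the Poincaré and log-Sobolev inequalities, required for all smooth $f$:

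$$\text{(PI)}\quad \operatorname{Var}f\le E\|\nabla f\|^2,\qquad\qquad \text{(LSI)}\quad \operatorname{Ent}f^2\le2E\|\nabla f\|^2 .$$

The second implies the first. Up to scaling, it holds for strongly log-concave laws and their Lipschitz images [Bakry et al., 2014]. Write $K_r(P)$ for the $r$-th cumulant tensor of $P$.

**Definition 2.1.** The class $\mathcal P(\delta)$ consists of the models in which every $P_k$ satisfies (PI) and

$$\max_{1\le r\le\kappa}\|K_r(P_k)-K_r(P_l)\|\ge\delta\qquad\text{for all }k\ne l .$$

The subclass $\mathcal L(\delta)$ requires (LSI). Its subclass $\mathcal L_0(\delta)$ also requires all categories to have the same moments of orders below $\kappa$.

Let $Z_i=(X_i,X_i^{\otimes2},\dots,X_i^{\otimes\kappa})$. The central $\kappa$-th moment deviation subspace is

$$S=\operatorname{Span}\{E(Z_1\mid z_1=k)-E(Z_1\mid z_1=l):k,l\le d\}.$$

Zhu et al. [2025] list each monomial once, which changes only constants below. In $\mathcal L_0(\delta)$, the differences of the $\kappa$-th cumulants and of the $\kappa$-th moments coincide. Thus $\delta$ is then the separation of the lifted means.

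Under (PI), $\|K_r\|^2\le Cp$ for $2\le r\le\kappa$ (Lemma S2). Up to a constant, the range $\delta^2\le c_0p$ used below therefore contains every separation possible between categories with equal means.

With $\pi$ ranging over permutations, define the loss and minimax risk by

$$\ell(\hat z,z)=\min_\pi\frac1n\sum_{i=1}^n1\{\pi(\hat z_i)\ne z_i\},\qquad R(\mathcal C)=\inf_{\hat z}\sup_{\mathcal C}E\,\ell(\hat z,z).$$

Put $\Lambda=\min\{\delta^2,\ n\delta^4/p^\kappa\}$.

**Theorem 2.1.** *There is a constant $c_0\in(0,1]$ such that, if $\min\{n,p\}\ge C$ and $0<\delta^2\le c_0p$, then*

$$R(\mathcal L_0(\delta))\ge c\exp(-C\Lambda).$$

**Remark 2.1.** Even at separation $\delta^2=c_0p$, the error is bounded away from zero when $n=O(p^{\kappa-2})$. In particular, for $\kappa\ge4$, the condition $p=o(n)$ is insufficient for any method.

### 2.2 Estimation of the subspace

**Theorem 2.2.** *Let $d=2$, $\min\{n,p\}\ge C$ and $(C\log n)^\kappa\le\delta\le\sqrt{c_0p}$. With the infimum over lines computed from the unlabeled data,*

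$$\inf_{\hat S}\sup_{\mathcal L_0(\delta)}E\sin^2\angle(\hat S,S)\asymp\min\Big\{1,\frac{p^\kappa}{n\delta^2}\Big\}.$$

*The lower bound also holds when the labels are observed.*

**Remark 2.2.** The dependence on the lifted dimension divided by $n$ is thus optimal for the subspace. When $p^\kappa/\delta^4\ll n\lesssim p^\kappa/\delta^2$, the subspace cannot be estimated consistently, although Section 3 recovers the clusters.

### 2.3 Information lost by the projection

Projection onto $S$ preserves the partition of the observations by their lifted means. It need not preserve the ability to find that partition.

**Theorem 2.3.** *Let $d=2$, $\kappa\ge3$, $p\to\infty$ and $1\le\delta^2=o(\sqrt p)$. There are models in $\mathcal L_0(\delta)$ with equal proportions such that, for $B$ spanning $S$, the two conditional laws of $B^\top Z_1$ have total variation distance tending to zero. Every clustering based only on $\{B^\top Z_i\}_{i=1}^n$ then has expected loss tending to $1/2$, however fast $n\to\infty$.*

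If also $\delta\to\infty$, Theorem 3.1 clusters these same models consistently from $n\gg p^\kappa/\delta^4$ original observations.

## 3. Algorithms that attain the threshold

Let $\zeta_r=e^{2\pi\mathrm i/r}$, and define

$$H_r(x_0,\dots,x_{r-1})=\operatorname{Re}\Big(\sum_{j=0}^{r-1}\zeta_r^jx_j\Big)^{\otimes r}.\tag{3.1}$$

For independent arguments with law $P$, its mean is $rK_r(P)$. Fix a small constant $a>0$ and put

$$n_1=\lfloor an\rfloor,\quad m=\Big\lfloor\frac{\omega n_1/2-1}{\kappa}\Big\rfloor,\quad v=\kappa(d^2+p^{\kappa-2}),\quad J_{\max}=\lceil e^{an/v}\rceil .$$

The following steps build a classification rule from $\lfloor n/3\rfloor$ observations. Of these, $n_1$ are training points and the remaining $n_2$ are validation points.

**Candidate step.** Consider every labeling $\sigma$ of the training points with at least $\kappa m+1$ points in each category. In category $k$, reserve the first point $X'_k$. For each $r\le\kappa$, average $H_r/r$ over the next $m$ disjoint $r$-tuples to obtain $\hat K_{k,r}$.

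Let $\mathcal F_\sigma$ be the linear span of all polynomials of degree at most $\kappa-2$ and the functions

$$x\mapsto\langle\hat K_{l,r}-\hat K_{k,r},(x-X'_k)^{\otimes r}\rangle,\qquad k<l,\ r\le\kappa .$$

Its dimension is at most $v$. Any choice of $\sigma$ and of $f_{kl}\in\mathcal F_\sigma$, $k<l$, gives a *candidate*, consisting of the disjoint regions

$$B_k=\{x:f_{kl}(x)\le0\text{ for all }l>k,\ \ f_{lk}(x)>0\text{ for all }l<k\}.$$

**Stability step.** Generate independent vectors $G_{ij}\sim N(0,I_p)$. A validation point $X_i$ is *$J$-stable in $B_k$* if $X_i+G_{ij}\in B_k$ for all $j\le J$. Choose a candidate and an integer $1\le J\le J_{\max}$, with $J$ as large as possible, such that every region has at least $\omega n_2/2$ stable points.

**Labeling step.** Return the rule $h(x)=\arg\max_kP(x+G\in B_k)$, where $G\sim N(0,I_p)$. If a step is infeasible, return any rule.

**Algorithm 1** (Clustering by stable regions).

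1. Split the data into three nearly equal parts.
2. Build rules $h_1$ and $h_2$ from the first and second parts.
3. Permute the labels of $h_2$ to maximize its agreement with $h_1$ on the third part.
4. Label the first part by $h_2$ and the other parts by $h_1$.

The algorithm does not use $\delta$. Put $\Lambda_*=\min\{n\delta^4/p^\kappa,\ \delta^{1/\kappa},\ n^{1/(4\kappa+2)}\}$.

**Theorem 3.1.** *Let $0<\delta^2\le p$. The expected loss of Algorithm 1 is at most*

*(a) $C\exp(-c\sqrt{\Lambda_*})$ on $\mathcal P(\delta)$;*

*(b) $C\exp(-c\Lambda_*)$ on $\mathcal L(\delta)$;*

*(c) $C\exp(-c\Lambda)$ on $\mathcal L(\delta)$ when $\kappa=2$.*

Part (c) matches the exponent of Theorem 2.1 throughout its range. Part (b) matches it whenever the first term of $\Lambda_*$ is the smallest.

**Corollary 3.1.** *Let $n,p\to\infty$ and $0<\delta^2\le c_0p$.*

*(a) For each class in Definition 2.1, the minimax risk tends to zero if and only if $\delta\to\infty$ and $n\delta^4/p^\kappa\to\infty$.*

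*(b) Suppose $n\le p^{\kappa-\varepsilon}$ for a fixed $\varepsilon>0$. The minimax expected number of errors, $nR(\mathcal L(\delta))$, tends to zero if $n\delta^4\ge Cp^\kappa\log n$. It tends to infinity if $n\delta^4\le cp^\kappa\log n$.*

Both parts follow directly from Theorems 2.1 and 3.1. For the first claim in (b), note that $\delta^{1/\kappa}$ then exceeds a fixed power of $n$.

**Theorem 3.2.** *Let $d=2$, $\delta^2\le p$, $\delta\to\infty$ and $n\delta^4/p^\kappa\to\infty$. There is a polynomial-time algorithm whose expected loss tends to zero uniformly over the models in $\mathcal P(\delta)$ with equal moments of orders below $\kappa$.*

## 4. Conclusion

Under a Poincaré inequality, the threshold for clustering by moments of order $\kappa$ is $\delta^2\asymp1+\sqrt{p^\kappa/n}$, within the range $\delta^2\le c_0p$. Estimating the moment deviation subspace is harder than clustering, and for $\kappa\ge3$ the projected data may not suffice even when the subspace is known.

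Three questions remain open here. The first is whether the exponent $\Lambda$ is attainable throughout for $\kappa\ge3$. The second is whether the general case admits a polynomial-time algorithm. The third is the dependence on $d$ when it grows.

## Supplementary material

Write $\|Y\|_t=(E\|Y\|^t)^{1/t}$. We use that (PI) and (LSI) tensorize, and that an $L$-Lipschitz map multiplies their constants by at most $L^2$.

### S1. Two moment bounds

Suppose $Y$ satisfies a Poincaré inequality with constant at most 3. For locally Lipschitz $g$ and $t\ge2$,

$$\|g(Y)-Eg(Y)\|_t\le Ct\|\nabla g(Y)\|_t\tag{S1}$$

[Milman, 2009]. Under a log-Sobolev inequality, the factor $t$ can be replaced by $\sqrt t$ [Aida and Stroock, 1994].

**Lemma S1.** *For such a $Y$ and any vector-valued polynomial $f$ of degree at most $\kappa$,*

$$\|f(Y)-Ef(Y)\|_t\le C\sum_{j\ge1}t^j\|E\nabla^jf(Y)\|.$$

*Under a log-Sobolev inequality, $t^j$ can be replaced by $t^{j/2}$.*

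*Proof.* Let $g=\|f-Ef\|$. Then $\|\nabla g\|\le\|\nabla f\|$, and the Poincaré inequality in each coordinate gives $Eg\le C\|\nabla f\|_2$. By (S1),

$$\|f-Ef\|_t\le Ct\|\nabla f\|_t\le Ct\big(\|E\nabla f\|+\|\nabla f-E\nabla f\|_t\big).$$

Iterate this bound. ∎

**Lemma S2.** *Let $r\le\kappa$. Let $X_0,\dots,X_{r-1}$ be independent, satisfy (PI), and have common cumulants of orders below $r$. Then $H=H_r(X_0,\dots,X_{r-1})$ has mean $\sum_jK_r(X_j)$, and for every tensor $U$,*

$$\|\langle U,H-EH\rangle\|_t\le Ct^r\|U\|.$$

*Under (LSI), $t^r$ can be replaced by $t^{r/2}$. Also, $\|K_r(P)\|^2\le Cp$ if $r\ge2$ and $P$ satisfies (PI).*

*Proof.* Let $T=\sum_j\zeta_r^jX_j$. Its cumulant of order $i$ is $\sum_j\zeta_r^{ij}K_i(X_j)$, which vanishes for $1\le i<r$. Hence $ET^{\otimes i}=0$ for these $i$, and $ET^{\otimes r}=\sum_jK_r(X_j)$.

The $i$-th derivative of $\langle U,T^{\otimes r}\rangle$ in $(X_0,\dots,X_{r-1})$ is linear in $T^{\otimes(r-i)}$. It has mean zero for $1\le i<r$ and norm at most $C\|U\|$ for $i=r$. Lemma S1 gives the moment bound.

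For $r\ge2$, the same argument applies to the centered vector $U(T,\dots,T,\cdot)$ and bounds its $L^2$ norm by $C\|U\|$. Since $E\|T\|^2\le rp$, Cauchy–Schwarz gives $|\langle U,ET^{\otimes r}\rangle|\le C\sqrt p\,\|U\|$. Take all $X_j$ with law $P$. ∎

### S2. Proof of Theorem 2.1

**Construction.** Put $b=\lfloor p/(\kappa d)\rfloor$ and $\gamma^2=9^\kappa\delta^2/b^\kappa$. Let $V_1,\dots,V_{\kappa-1}$ be uniform on the sphere of radius $\sqrt b$ in $\mathbb R^b$, and let $G\sim N(0,I_b)$, all independent. For $W\in(\mathbb R^b)^{\otimes\kappa}$, set

$$F=\gamma W(V_1,\dots,V_{\kappa-1},\cdot)\in\mathbb R^b .$$

Let $Q_W^\pm$ be the law of $\frac13(V_1,\dots,V_{\kappa-1},Y)$, where $Y=G\pm F$.

Call $W$ *good* if $b^\kappa/2\le\|W\|^2\le2b^\kappa$ and $|W(u_1,\dots,u_\kappa)|\le C\sqrt b$ for all unit vectors $u_j$. A standard Gaussian tensor is good with probability at least $1-Ce^{-cp}$. This follows from chi-square tails and a union bound over a $1/(2\kappa)$-net.

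For good $W$, the Lipschitz constant of $F$ on the product of the balls is at most

$$C\gamma b^{(\kappa-1)/2}\le C\delta/\sqrt p\le1,$$

provided $c_0$ is small. The spheres have log-Sobolev constant at most 2 [Bakry et al., 2014], and $(V,G)\mapsto(V,G\pm F)$ is 2-Lipschitz. Hence $Q_W^\pm$ satisfy (LSI).

Changing the sign of any one of the $\kappa$ blocks exchanges $Q_W^+$ and $Q_W^-$. A monomial with different means under the two laws must therefore be odd in every block. If its degree is at most $\kappa$, it contains exactly one coordinate from each block. Moreover,

$$E(V_1\otimes\dots\otimes V_{\kappa-1}\otimes Y)=\pm\gamma W .$$

So the moments of orders below $\kappa$ agree. The difference $D_W$ of the $\kappa$-th moments is linear in $W$, with

$$\|D_W\|^2=4\,\kappa!\,9^{-\kappa}\gamma^2\|W\|^2 .\tag{S2}$$

This is at least $\delta^2$ for good $W$.

Use $d-1$ independent groups of $\kappa b$ coordinates, and fill the remaining coordinates with standard normal noise. Category $k<d$ has sign $+$ in group $k$ and sign $-$ in the others. Category $d$ has sign $-$ in all groups. The proportions are equal. Group 1 uses a standard Gaussian $W$, and the other groups use a fixed good tensor. The model belongs to $\mathcal L_0(\delta)$ whenever $W$ is good.

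**Testing one label.** Reveal $z_2,\dots,z_n$ and test $z_1=1$ against $z_1=d$. Only group 1 distinguishes these hypotheses.

Let $s_i$ be the sign of observation $i$ in that group, and let $\Phi_i=V_{i1}\otimes\dots\otimes V_{i,\kappa-1}$. Condition on the $V$'s and integrate out $W$. The $b$ columns of the $n\times b$ matrix of $Y$'s are then independent centered Gaussians with covariance

$$\Sigma=I_n+\gamma^2\big(s_is_j\langle\Phi_i,\Phi_j\rangle\big)_{i,j}.$$

Let $\Sigma'$ result from changing $s_1$. Both matrices dominate $I_n$. The Kullback–Leibler divergence for one column is at most the symmetrized divergence, which equals

$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\tfrac12\|\Sigma-\Sigma'\|^2=4\gamma^4\sum_{j>1}\langle\Phi_1,\Phi_j\rangle^2 .$$

Since $E\langle\Phi_1,\Phi_j\rangle^2=b^{\kappa-1}$, the total divergence is at most $4n\gamma^4b^\kappa\le Cn\delta^4/p^\kappa$.

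Revealing $W$ instead bounds the divergence by $2E\|F\|^2=2\gamma^2b^\kappa\le C\delta^2$. The two errors of any test sum to at least $e^{-\mathrm{KL}}/2$. Thus any prediction of one label from the data and the other labels fails with probability at least $ce^{-C\Lambda}$.

**Reduction from clustering.** Given $\hat z$, predict $z_i$ by the true label of a uniformly chosen other member of its estimated cluster. Predict arbitrarily for singletons.

A cluster of size at least two with $j$ misassigned members produces at most $2j$ wrong predictions on average. If every category has at least two members, singletons occur only when $n\ell\ge1$, and there are at most $d$ of them. The average prediction error is therefore at most $(d+2)E\ell+Ce^{-cn}$.

Removing the event that $W$ is not good gives

$$R(\mathcal L_0(\delta))\ge ce^{-C\Lambda}-Ce^{-cn}-Ce^{-cp}.$$

These constants do not depend on $c_0$, and $\Lambda\le\min\{c_0p,c_0^2n\}$. For small $c_0$ and large $n,p$, the first term dominates. ∎

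### S3. Proof of Theorem 2.3

Take $Q_W^\pm$ for a fixed good $W$, and append an independent group defined as follows. Let $T_1,\dots,T_{\kappa-2}$ be independent and uniform on $[-1,1]$, and put $U=\prod_jT_j$. Let $V_0$ be uniform on the sphere of radius $\sqrt b$, independently of these. The new group is

$$c_1(T_1,\dots,T_{\kappa-2},Y'),\qquad Y'=(1\pm U/\sqrt b)V_0 .$$

The map $(T,V_0)\mapsto(T,Y')$ is $C$-Lipschitz, so (LSI) holds for a small constant $c_1$. Fill the remaining coordinates with standard normal noise.

A monomial in this group that distinguishes the signs must be odd in every $T_j$. It must also have positive even degree in $Y'$. Up to degree $\kappa$, only the monomials $UY_j'^2$ have different means, namely $\pm2EU^2/\sqrt b$.

The model therefore lies in $\mathcal L_0(\delta)$. For a constant $c_2>0$, the projection $B^\top Z$ is proportional to

$$c_2\langle F,Y\rangle+\frac{U\|Y'\|^2}{\sqrt b}=\sqrt b\,\Big\{U\Big(1\pm\frac U{\sqrt b}\Big)^2+\frac{c_2(\langle F,G\rangle\pm\|F\|^2)}{\sqrt b}\Big\}.$$

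The last fraction is independent of $U$, and is $O_P(\delta^2/\sqrt p)=o_P(1)$.

The maps $u\mapsto u(1\pm u/\sqrt b)^2+\epsilon$ converge to the identity in $C^1[-1,1]$ as $b\to\infty$ and $\epsilon\to0$. Since $U$ has a density, its image laws converge in total variation. To see this, approximate that density in $L^1$ by a continuous one and change variables. Both conditional laws of the expression in braces thus converge to the law of $U$.

Write these two laws as $(1-\eta)\nu+\eta\nu_\pm$ with $\eta\to0$. The labels of the observations drawn from $\nu$ are independent fair signs, independent of all projected data. The expected loss is at least $1/2-\eta-Cn^{-1/2}$, and it never exceeds $1/2$. ∎

### S4. Proof of Theorem 3.1

Let $t=c'\Lambda_*$ in parts (a) and (b), and $t=c'\Lambda$ in part (c). The small constant $c'$ is chosen after $a$. We may assume that $t$ exceeds a large constant, since otherwise the bounds are trivial.

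Because $\delta^2\le p$, we have $t\le c'n/p^{\kappa-2}$. Consequently $v/n$ is small, $m\asymp n$, and $J_0=\lceil e^{t/2}\rceil\le J_{\max}$.

**Lemma S3.** *Condition on the true training labels $\sigma$, and assume each category has at least $\kappa m+1$ training points. For each $k<l$ there is $f_{kl}\in\mathcal F_\sigma$ such that*

$$P_{X\sim P_k}\{f_{kl}(X+G)>0\}\le e^{-t},\qquad P_{X\sim P_l}\{f_{kl}(X+G)\le0\}\le e^{-t}.$$

*These probabilities include the randomness of the training points.*

*Proof.* Put $Y=X+G-X'_k$ and $D_j=K_j(P_l)-K_j(P_k)$. Define symmetric tensor polynomials $A_j$ by the formal series

$$\frac{e^{\langle\theta,y\rangle}}{E_{X\sim P_k}e^{\langle\theta,Y\rangle}}=\sum_{j\ge0}\frac{\langle A_j(y),\theta^{\otimes j}\rangle}{j!}.$$

Comparing coefficients gives three facts.

(i) For symmetric $U$, the derivative $\nabla^j\langle U,A_r\rangle$ is $r!/(r-j)!$ times the contraction of $U$ with $A_{r-j}$.

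(ii) For $j\ge1$, the mean of $A_j(Y)$ is zero under $P_k$. Under $P_l$ it is $M_j$, the sum over partitions of $\{1,\dots,j\}$ of the products $\bigotimes_ID_{|I|}$ over their blocks $I$.

(iii) The polynomial $A_r(y)-y^{\otimes r}$ has degree at most $r-2$, and $\|A_r(y)\|\le C(\|y\|+\sqrt p)^r$. This uses that, under $P_k$, $Y$ is centered and $E\|Y\|^j\le Cp^{j/2}$.

For an order $r$ chosen below, write $\hat K_{l,r}-\hat K_{k,r}=D_r+\xi$. The error $\xi$ is independent of $Y$. Set

$$f_{kl}(x)=\langle D_r+\xi,A_r(x-X'_k)\rangle-\|D_r\|^2/4 .$$

By (iii), this function belongs to $\mathcal F_\sigma$, although $A_r$ is unknown. By Markov's inequality, it suffices to show that $\langle D_r,M_r\rangle\ge\|D_r\|^2/2$ and that, under both laws,

$$\|\langle D_r,A_r(Y)-EA_r(Y)\rangle\|_t+\|\langle\xi,A_r(Y)\rangle\|_t\le\frac{\|D_r\|^2}{4e}.\tag{S3}$$

*Parts (a) and (b).* For a large constant $L$, let

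$$\rho=\max_{j\le\kappa}\big(\|D_j\|/L^{j^2}\big)^{1/j},$$

and let $r$ attain the maximum. Then $\rho\ge c\delta^{1/\kappa}$, so $t/\rho\le Cc'$.

The squared block sizes of a partition of $r$ into at least two blocks sum to at most $r^2-2$. Choosing $L$ large therefore gives $\|M_r-D_r\|\le\|D_r\|/2$, which proves the required bound on the mean. Also, $\|M_j\|\le C\rho^j$ and $\|D_r\|\asymp\rho^r$.

By (i), (ii) and Lemma S1, the first term of (S3) is at most

$$C\|D_r\|\sum_{j=1}^rt^j\rho^{r-j}\le C\|D_r\|^2\,t/\rho .$$

For the second term, we use that independent centered variables satisfy

$$\Big\|\sum_i\eta_i\Big\|_t\le C\sqrt t\Big(\sum_iE\eta_i^2\Big)^{1/2}+Ct\,\big\|\max_i|\eta_i|\big\|_t$$

[Pinelis, 1994]. With Lemma S2 and $4\le t\le m^{1/(4\kappa+2)}$, this gives, for fixed $U$,

$$\|\langle\xi,U\rangle\|_t\le C\|U\|\big(\sqrt{t/m}+t^{r+1}m^{1/t-1}\big)\le C\|U\|\sqrt{t/m}.\tag{S4}$$

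By (iii) and (S1), $\|A_r(Y)\|_t\le C(\sqrt p+\rho)^r$. Condition on $Y$ and apply (S4). The second term of (S3), divided by $\|D_r\|^2$, is at most

$$C\sqrt{t/m}\,\Big(\frac{\sqrt p+\rho}{\rho^2}\Big)^r\le C\sqrt{t/m}\,\max\Big\{1,\frac{\sqrt p}{\rho^2}\Big\}^\kappa\le C\Big(\frac{tp^\kappa}{n\delta^4}\Big)^{1/2}.$$

Thus (S3) holds for small $c'$.

*Part (c).* Now $r\le2$ and (LSI) holds. By Lemma S2, the summands of $\langle\xi,U\rangle$ are sub-exponential with norm at most $C\|U\|$. Bernstein's inequality gives the final bound of (S4) for all $2\le t\le m$.

If $\|D_1\|\ge\delta/2$, take $r=1$, so that $M_1=D_1$. The left side of (S3) is at most

$$C\sqrt t\,\|D_1\|+C\sqrt{t/m}\,(\sqrt p+\|D_1\|).$$

Otherwise $\|D_2\|\ge\delta$, and we take $r=2$. Both covariance matrices lie between $0$ and $I$, so $D_2$ has operator norm at most 1. Hence

$$\langle D_2,M_2\rangle=\|D_2\|^2+D_1^\top D_2D_1\ge\tfrac34\|D_2\|^2 .$$

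The function $\|D_2y\|$ is 1-Lipschitz, and $E\|D_2Y\|\le C\|D_2\|$. Two applications of the log-Sobolev form of (S1) bound the first term of (S3) by $C\sqrt t(\|D_2\|+\sqrt t)$. The second term is at most $Cp\sqrt{t/m}$.

In both cases, (S3) follows from $t\le c'\min\{\delta^2,n\delta^4/p^2\}$. ∎

**Uniform validation.** Condition on the training points. A $v$-dimensional space of functions produces at most $(eN/v)^v$ sign patterns on $N\ge v$ points. As the candidate, $k$ and $J$ vary, the number of stability patterns on the validation sample is therefore at most

$$N_*=d^{n_1+1}J_{\max}(en_2J_{\max}/v)^{vd}.$$

Thus $\log N_*\le C\{an+v\log(en/v)\}$.

By the Vapnik–Chervonenkis inequality [Devroye et al., 1996, Theorem 12.5], some empirical stability frequency differs from its probability by more than $\omega/4$ with probability at most $8N_*e^{-n_2\omega^2/512}$. This is at most $Ce^{-cn}$ when $a$ and $v/n$ are small. We work outside this event.

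**A feasible candidate exists.** The true labeling is among those considered, except with probability $Ce^{-cn}$. For the candidate in Lemma S3, a point from $P_k$ fails to be $J_0$-stable in $B_k$ with average probability at most $dJ_0e^{-t}$.

By Markov's inequality, outside an event of probability $Ce^{-t/2}$, all these conditional failure probabilities are at most $1/4$. Each stability frequency is then at least $3\omega/4-\omega/4=\omega/2$. So the algorithm selects some $J\ge J_0$.

**Every selected candidate is accurate.** Put $g_k(x)=P(x+G\in B_k)$. Uniform validation gives $Eg_k(X)^J\ge\omega/4$ under the mixture. The same bound holds under some category $\pi(k)$. Hence the set

$$\Omega_k=\{x:g_k(x)^J\ge\omega/8\}$$

has $P_{\pi(k)}$-probability at least $\omega/8$, and $1-g_k\le C/J$ on it.

Cauchy–Schwarz applied to the Gaussian likelihood ratio gives

$$1-g_k(x)\le\{1-g_k(y)\}^{1/2}e^{\|x-y\|^2/2}.$$

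Within distance $u=\frac12\sqrt{\log J}$ of $\Omega_k$, we therefore have $1-g_k\le CJ^{-3/8}<1/2$. The regions are disjoint, so $h=k$ there.

The distance to $\Omega_k$ is 1-Lipschitz and vanishes with probability at least $\omega/8$. By (PI) and Chebyshev's inequality, its mean is at most $C$. Then (S1) gives

$$P_{\pi(k)}\{h(X)\ne k\}\le Ce^{-cu}\le Ce^{-c\sqrt t}.$$

Under (LSI), the bound is $Ce^{-cu^2}\le Ce^{-ct}$. These errors are below $\omega/10$ for large $t$, so $\pi$ is a permutation.

Apply this conclusion to $h_1$ and $h_2$. The correct alignment has agreement probability at least $1-\omega/5$, and every other alignment has at most $1-\omega$. By Hoeffding's inequality, step 3 fails with probability at most $Ce^{-cn}$. Each observation is labeled by a rule built without it. Adding the classification errors and the failure probabilities proves the theorem. ∎

### S5. Proof of Theorem 2.2

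**Lower bound.** Use the Gaussian prior of Section S2 and reveal the labels. The posterior covariance of $W$ is $I_b\otimes\Gamma$, where

$$\Gamma=\Big(I+\gamma^2\sum_i\Phi_i\Phi_i^\top\Big)^{-1}.$$

Since $\|\Phi_i\|^2=b^{\kappa-1}$, Jensen's inequality gives $\operatorname{tr}\Gamma\ge b^{\kappa-1}/(1+n\gamma^2)$.

By (S2), $S$ is the span of an isometric image of $W$. The posterior mean squared distance from that image to any line is at least the trace of the posterior covariance minus its largest eigenvalue. Hence

$$E\{\|W\|^2\sin^2\angle(\hat S,S)\}\ge(b-1)E\operatorname{tr}\Gamma\ge\frac{b^\kappa}{2(1+n\gamma^2)}.$$

Tensors that are not good contribute at most $Cb^\kappa e^{-cp}$. This is negligible because $\log n\le p^{1/4}$. Good tensors have $\|W\|^2\le2b^\kappa$, and $n\gamma^2\asymp n\delta^2/p^\kappa$. The lower bound follows.

**Upper bound.** We may assume $n\delta^2\ge p^\kappa$. Then $\Lambda_*\ge C\log n$, and Theorem 3.1(b) shows that Algorithm 1 makes no error with probability at least $1-C/n$.

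Average $H_\kappa/\kappa$ over consecutive disjoint tuples in each estimated cluster. Let $\hat S$ be spanned by the difference of the two averages. On exact recovery, this difference equals, up to sign, the estimate $\hat D$ computed from the true labels.

Write $D=K_\kappa(P_2)-K_\kappa(P_1)$. When both categories have at least $\omega n/2$ members, Lemma S2 gives $E\|\hat D-D\|^2\le Cp^\kappa/n$. Finally, $\sin\angle(\hat D,D)\le\|\hat D-D\|/\delta$. The exceptional events contribute $O(1/n)$, which is of no larger order. ∎

### S6. Proof of Theorem 3.2

By the splitting in Algorithm 1, it suffices to build a consistent rule from one third of the data. Let $D=K_\kappa(P_2)-K_\kappa(P_1)$.

Evaluate $H_\kappa$ on two disjoint unlabeled tuples and subtract. By Lemma S2, the result is $U=yD+\xi$, where $E\xi=0$ and $\operatorname{Cov}\xi\preceq CI$. Here $y$ is the difference between the numbers of labels equal to 2 in the two tuples. Thus $|y|\le\kappa$ and $E|y|\ge c$.

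Form independent copies $U_i,U'_j$ for $i,j\le N$, with $N\asymp n$. Put $\tau=1+\sqrt{p^\kappa/N}$, so that $\tau=o(\|D\|^2)$.

For any bounded set $\mathcal U$, symmetrization and contraction give

$$E\sup_{u\in\mathcal U}\frac1N\sum_i|\langle u,\xi_i\rangle|\le C\sup_{u\in\mathcal U}\|u\|+4E\sup_{u\in\mathcal U}|\langle u,\bar\xi\rangle|,\tag{S5}$$

where $\bar\xi=N^{-1}\sum_i\epsilon_i\xi_i$ with independent fair signs $\epsilon_i$. Taking the unit ball shows that

$$E\max_{s\in\{\pm1\}^N}\Big\|\frac1N\sum_is_i\xi_i\Big\|\le C\tau.\tag{S6}$$

Next, condition on the primed sample and take $\mathcal U=\{N^{-1}\sum_js'_j\xi'_j:s'\in\{\pm1\}^N\}$. By (S6) and $E|\langle\xi'_j,\bar\xi\rangle|\le C\tau$, the right side of (S5) has mean at most $C\tau$. Also, $E|\langle\xi_i,D\rangle|\le C\|D\|$. Uniformly over sign vectors, it follows that

$$\frac1{N^2}\sum_{i,j}s_is'_j\langle U_i,U'_j\rangle=\|D\|^2\Big\{\Big(\frac1N\sum_is_iy_i\Big)\Big(\frac1N\sum_js'_jy'_j\Big)+o_P(1)\Big\}.$$

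The algorithm of Alon and Naor [2006] finds, in polynomial time, signs attaining a fixed fraction of the maximum of a bilinear form over sign vectors. With probability tending to one, these signs satisfy $|N^{-1}\sum_is_iy_i|\ge c$. For $\hat W=N^{-1}\sum_is_iU_i$, we then have

$$|\langle\hat W,D\rangle|\asymp\|D\|^2,\qquad\|\hat W\|=O_P(\|D\|+\tau)=o_P(\|D\|^2).$$

Take $\kappa-1$ unused observations $X'_1,\dots,X'_{\kappa-1}$, and define the score

$$\psi(x)=\langle\hat W,H_\kappa(x,X'_1,\dots,X'_{\kappa-1})\rangle .$$

By Lemma S2, a new observation with label $z$ satisfies

$$\psi(X)=\psi_0+1\{z=2\}\langle\hat W,D\rangle+\text{error}.$$

The offset $\psi_0$ depends only on $\hat W$ and the labels of the $X'_j$. Given $\hat W$ and all labels, the error has second moment at most $C\|\hat W\|^2$.

The average score of $N$ further observations is $\psi_0+P(z=2)\langle\hat W,D\rangle+o_P(\|D\|^2)$. Since $\omega\le P(z=2)\le1-\omega$, thresholding $\psi$ at this average gives a consistent rule. All bounds are uniform over the stated class. ∎

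## References

R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162:531–586, 2015.

S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1:75–86, 1994.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803, 2006.

P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv preprint, 2024.

H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 67(6), 2020.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

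A. Bakshi, I. Diakonikolas, S. B. Hopkins, D. Kane, S. Karmalkar, and P. K. Kothari. Outlier-robust clustering of Gaussians and other non-spherical mixtures. *FOCS*, 2020.

J. Chen and D. Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084, 2026.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

R. Couillet and F. Benaych-Georges. Kernel spectral clustering of large dimensional data. *Electronic Journal of Statistics*, 10:1393–1454, 2016.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1:317–374, 2018.

I. J. Good. A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78:333–337, 1975.

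O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049, 2016.

P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang. Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Inventiones Mathematicae*, 177:1–43, 2009.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50:2096–2126, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

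R. Tang, Y. Han, and A. R. Zhang. Statistical and computational limits for cumulant tensor inference: A regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029, 2026.

C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

L. Yu, L. Zhu, R. Zhu, and X. Zhu. Kernel mean embedding deviation subspace for unsupervised learning with heterogeneous data. *Journal of Machine Learning Research*, 27(97):1–52, 2026.

X. Zhu, L. Yu, J. Huang, J. Liu, and L. Zhu. Moment deviation subspaces of dimension reduction for high-dimensional data with change structure. *Statistica Sinica*, 35:737–759, 2025.
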